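# Expected Persistence Diagrams Can Condense on a Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

The Expected Persistence Diagram (EPD) of a sample drawn from a density has a density itself, and the stability theory of Voronoi histograms rests on this fact. We show that the density need not survive as the sample grows. In every dimension $d\ge3$ we construct a Poisson process with smooth periodic intensity whose 1-dimensional Čech, or Rips, EPD per unit volume has a limit with positive mass on a curve. Within a rectangle of the birth–death plane, the curve can carry 99% of the mass. The cause is a first-order phase transition in the rank of a finite-range random matrix on $\mathbb Z^3$, which we prove over every field. Dimension three is sharp: in the plane, the EPD per unit area converges in total variation to a density for every bounded periodic intensity. As a consequence, Voronoi histograms are stable uniformly in sample size and codebook for all such planar samples, but not in any higher dimension.

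## 1 Introduction

A Persistence Diagram (PD) records the scales at which the cycles of a point cloud are born and die. Averaging the PDs of random samples gives the Expected Persistence Diagram (EPD), a measure on $\Omega=\{(r,s):r<s\}$. Chazal and Divol [2] proved that this measure has a density when the sample does. Their theorem allows the statistics of PDs to be treated as density estimation [2, 4].

Zhang and Ting [1] vectorize an EPD by its masses in the cells of a Voronoi diagram. Such a histogram does no smoothing, so its stability has to come from the EPD. Accordingly, their stability constants depend on the supremum and the Lipschitz constant of the EPD density. EPDs were introduced for large point clouds, so one wants to know whether any regularity remains as the sample grows.

Hiraoka, Shirai and Trinh [3] showed that the diagram per unit volume of a stationary process has a limit. They list its absolute continuity or singularity among their open problems. A rigid lattice gives a singular limit for a trivial reason: its finite diagrams are already atomic. For Poisson samples every finite EPD has a density, and one might expect the same of the limit. **We show that the limit can be singular for Poisson samples in $\mathbb R^3$.**

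This work makes three contributions.

1. We construct smooth periodic intensities in every dimension $d\ge3$ whose limiting EPD has positive mass on a curve (Theorem 4.5).
2. We prove the phase transition behind this: the rank per site of a local random linear system on $\mathbb Z^3$ is not differentiable in the density of equations (Theorem 4.2).
3. We show that the phenomenon is impossible in the plane (Theorem 4.6). This determines the dimensions in which Voronoi histograms of periodic samples are always uniformly stable (Corollary 4.7).

## 2 Background

**Persistence Diagram.** For a finite set in $\mathbb R^d$, the Čech complex $K_r$ consists of the subsets that fit in a closed ball of radius $r$. The Rips complex $K_r$ consists of the subsets of diameter at most $2r$. We consider homology of degree one over a field $\mathbb F$. The rank $\beta^{r,s}$ of $H_1(K_r)\to H_1(K_s)$ is the number of features born by time $r$ that die after time $s$.

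**Expected Persistence Diagram.** A *periodic intensity* is a bounded $\mathbb Z^d$-periodic function $\lambda\ge0$ that is not almost everywhere zero. For an integer $L$, let $\mu_L$ be the EPD of the Poisson process of intensity $\lambda$ in $[0,L)^d$. Let $\bar\mu_L=\mu_L/\mu_L(\Omega)$ be its normalization. Every $\mu_L$ has a density, by [2, Theorem 3.3 and Remark 3.2] applied conditionally on the number of points.

**Voronoi histogram.** A codebook is a finite set $C\subset\Omega$, and $V(c)\subset\mathbb R^2$ is the Voronoi cell of $c\in C$. Following [1], put $\Phi(\mu,C)=(\mu(V(c)))_{c\in C}$.

## 3 Related Work

The closest results are the finite-sample density theorem [2] and the limit theorems [3, 5]. The latter give convergence against continuous test functions, which does not decide whether the limit has a density.

First-order transitions of ranks are known in mean-field models, such as Linial–Meshulam complexes [6] and sparse random matrices [8]. Mészáros [7] computed the limiting diagram of the Linial–Meshulam process. These models are locally tree-like. In a Euclidean model of finite range, random fluctuations can destroy a first-order transition, as they do for planar spin systems [9, 13]. For rigidity matrices of three-dimensional lattices, a first-order transition has been observed numerically [19].

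Our proof borrows from the theory of the random field Ising model.

- The comparison of surface cost with volume fluctuations is due to Imry and Ma [9]. It was made rigorous for that model by Imbrie and by Bricmont and Kupiainen [11].
- Lemma A.4 is a version, for dependent variables, of an estimate of Fisher, Fröhlich and Spencer [10].
- The short proof of Ding and Zhuang [12] uses a symmetry between the phases, which our model lacks. We locate the transition by a truncation in the spirit of Zahradník [14].

The main new ingredients are a surface cost for null spaces (Lemmas A.1 and A.2) and the realization of the linear system by a point cloud. The planar proof uses a local modification of the kind found in [18].

## 4 Limit of EPD

We first describe the linear system, then realize it geometrically. All proofs are in Appendix A.

### 4.1 A Local Random Linear System

The points of $\mathbb Z^3$ are called *sites*. The *neighbours* of a site are the seven sites at $\ell_1$-distance at most one from it.

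**Definition 4.1 (Local system).** Fix integers $n,\rho\ge1$ and a real $t>0$. Each site carries $n$ columns of an infinite matrix $M$ over $\mathbb F$. Independently of the other sites, a site $y$ carries two independent families of rows.

- *Random rows.* Their number is Poisson with mean $t$. They have independent uniform $\{0,1\}$ entries in the $7n$ columns of the neighbours of $y$, and zeros elsewhere.
- *Extra rows.* They come from a finite list of rows supported within $\ell_\infty$-distance $\rho$ of $y$. The law of this family is translation invariant and does not depend on $t$. The family is nonempty with probability at most $1/n$.

For a finite set $A$ of sites, let $N(A)$ be the dimension of the space of null vectors of $M$ supported in $A$. By superadditivity, the limit
$$f(t)=\lim_{L\to\infty}L^{-3}\,\mathbb E\,N([0,L)^3)$$
exists. The derivative of $\mathbb E N(A)$ in $t$ is minus the sum, over sites $y$, of the probability that a new random row at $y$ shrinks the null space. These probabilities decrease with $t$. Hence $f$ is convex, with slopes in $[-1,0]$.

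**Theorem 4.2 (First-order transition).** For every $\rho$ and $\eta>0$ there is $n_0$ with the following property. For every $n\ge n_0$, every field and every admissible law of extra rows, there is $t_*\in[3n/4,5n/4]$ such that
$$f'(t_*+)-f'(t_*-)\ge1-\eta .$$

The width $n$ is fixed here, and only the volume tends to infinity. The idea is that a large null vector needs a surplus of columns proportional to the surface of its support. In a cube of side $u$, this surface has order $u^2$, while the random surplus has order $u^{3/2}$.

### 4.2 Condensation on a Curve

A *face* is an edge or a unit square of the lattice $\mathbb Z^3$. Given a period $m$, *block* $x$ is $mx+[-\frac12,m-\frac12)^3$. Let $a=(a_{x,i})_{x\in\mathbb Z^3,\,i\le n}$. For $w\in\{0,1\}^{7n}$, write $\langle w,a\rangle_y$ for the linear form with coefficients $w$ on the variables at the neighbours of $y$.

**Lemma 4.3 (Realization on a lattice).** There is an absolute constant $\rho$ such that for every $n$ there are an even period $m$, a periodic set $E$ of edges and a periodic set $X$ of squares with the following properties, all compatible with translations of blocks.

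(a) A finite 2-chain $c$ on $X$ is determined by its boundary. Those with $\partial c$ supported on $E$ are in linear bijection with the finitely supported vectors $a$. Here $a_{x,i}$ is the coefficient in $\partial c$ of an edge in block $x$.

(b) The coefficient of a face $\sigma\in E\cup X$ in $\partial c$ or $c$ is a linear form $\psi_\sigma(a)$. If $\sigma$ meets block $y$, this form involves only sites within distance $\rho$ of $y$.

(c) For each $y$ and $w$ there are a designated edge and a designated square with form $\pm\langle w,a\rangle_y$. These faces are distinct, and we call them *timed*.

The next lemma makes the timed faces appear at independent random scales. A face that has not yet appeared imposes one equation on $a$.

**Lemma 4.4 (Realization by a Poisson process).** Fix $n$ and either filtration. There are a smooth $m\mathbb Z^3$-periodic intensity, a local system with parameters $n,\rho$, open intervals $I<J$, and decreasing homeomorphisms $t_1:I\to(0,\infty)$ and $t_2:J\to(0,\infty)$ with the following property.

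Let $r<r'$ in $I$ and $s<s'$ in $J$. For the process in a cube of $L^3$ blocks, the expected number of features in $(r,r']\times(s,s']$, divided by $L^3$, converges to
$$f(u+v)-f(u'+v)-f(u+v')+f(u'+v'),$$
where $u=t_1(r)$, $u'=t_1(r')$, $v=t_2(s)$ and $v'=t_2(s')$.

Thus the limiting EPD is the second derivative of $f$, and the corner of $f$ becomes a curve.

**Theorem 4.5 (Condensation).** Let $d\ge3$ and $0<\eta<1$. Fix the field and either filtration. There are a $C^\infty$ periodic intensity on $\mathbb R^d$, a closed rectangle $\mathcal R\subset\Omega$, and a continuous strictly decreasing function with compact graph $\Gamma\subset\mathcal R$, such that $L^{-d}\mu_L$ converges weakly on $\mathcal R$ to a measure $\nu$ with
$$\nu(\Gamma)\ge(1-\eta)\,\nu(\mathcal R)>0 .$$
The same limit holds for i.i.d. samples of the fixed size $\lfloor\int_{[0,L)^d}\lambda\rfloor$, drawn from the density proportional to $\lambda$ on $[0,L)^d$.

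### 4.3 The Plane

**Theorem 4.6.** Let $d=2$. For every periodic intensity and either filtration, $L^{-2}\mu_L$ converges in total variation to a nonzero finite measure with a density.

### 4.4 Stability

Let $G_\alpha=\mathcal N(0,\alpha^2I)$. The effect of a Gaussian perturbation on a histogram is
$$e_L(\alpha,C)=\|\Phi(\bar\mu_L*G_\alpha,C)-\Phi(\bar\mu_L,C)\|_1 .$$

**Corollary 4.7.**

(a) If $d=2$, then $\sup_L\sup_Ce_L(\alpha,C)\to0$ as $\alpha\to0$, for every periodic intensity.

(b) For the intensities of Theorem 4.5 there is $c>0$ such that every $\alpha>0$ admits a codebook $C$ with $\liminf_{L\to\infty}e_L(\alpha,C)\ge c$.

Lemma 4.3 of [1] states a Wasserstein bound for this error, with a constant that depends on the EPD but not on the codebook. In case (b), any such constant must tend to infinity with the sample size.

## 5 Conclusion

The density of a finite-sample EPD survives in the limit for planar periodic samples. From dimension three onwards it may not: a phase transition can make death a deterministic function of birth for a positive fraction of the features. Guarantees that are uniform in the sample size therefore cannot rely on the finite-sample density theorem alone. Limitations are stated in Appendix B.

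## References

[1] K. Zhang, K. M. Ting. Voronoi histograms for adaptive vectorization of expected persistence diagrams. arXiv:2607.27126, 2026.

[2] F. Chazal, V. Divol. The density of expected persistence diagrams and its kernel based estimation. SoCG 2018; arXiv:1802.10457.

[3] Y. Hiraoka, T. Shirai, K. D. Trinh. Limit theorems for persistence diagrams. *Ann. Appl. Probab.* 28, 2018.

[4] W. Wu, J. Kim, A. Rinaldo. On the estimation of persistence intensity functions and linear representations of persistence diagrams. AISTATS 2024.

[5] V. Divol, W. Polonik. On the choice of weight functions for linear representations of persistence diagrams. *J. Appl. Comput. Topol.* 3, 2019.

[6] N. Linial, Y. Peled. On the phase transition in random simplicial complexes. *Ann. of Math.* 184, 2016.

[7] A. Mészáros. The persistent homology of the Linial–Meshulam process. arXiv:2511.18338.

[8] A. Coja-Oghlan, A. Ergür, P. Gao, S. Hetterich, M. Rolvien. The rank of sparse random matrices. arXiv:1906.05757.

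[9] Y. Imry, S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.* 35, 1975.

[10] D. Fisher, J. Fröhlich, T. Spencer. The Ising model in a random magnetic field. *J. Stat. Phys.* 34, 1984.

[11] J. Imbrie, *Comm. Math. Phys.* 98, 1985; J. Bricmont, A. Kupiainen, *Comm. Math. Phys.* 116, 1988.

[12] J. Ding, Z. Zhuang. Long range order for random field Ising and Potts models. arXiv:2110.04531.

[13] M. Aizenman, J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.* 130, 1990.

[14] M. Zahradník. An alternate version of Pirogov–Sinai theory. *Comm. Math. Phys.* 93, 1984.

[15] Á. Timár. Boundary-connectivity via graph theory. *Proc. Amer. Math. Soc.* 141, 2013.

[16] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* 24, 2004.

[17] E. Chambers, V. de Silva, J. Erickson, R. Ghrist. Vietoris–Rips complexes of planar point sets. *Discrete Comput. Geom.* 44, 2010.

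[18] M. Aizenman, G. Grimmett. Strict monotonicity for critical points in percolation and ferromagnetic models. *J. Stat. Phys.* 63, 1991.

[19] M. Chubynsky, M. Thorpe. Algorithms for three-dimensional rigidity analysis and a first-order percolation transition. *Phys. Rev. E* 76, 2007.

## A Proofs

### A.1 Proof of Theorem 4.2

Throughout, $t\in[3n/4,5n/4]$ and the constants $c,C$ depend only on $\rho$. The symbol $o(1)$ refers to $n\to\infty$, uniformly in $t$, the field and the law of extra rows. Distances between sites are $\ell_\infty$-distances. For a function $Y$ on sites we write $Y(A)=\sum_{x\in A}Y_x$. Field extensions preserve ranks, so we assume that $\mathbb F$ is infinite.

**A symmetric form.** A site is *good* if it has no extra rows and has between $n/2$ and $2n$ random rows. A site is bad with probability $\beta=o(1)$. At each bad site, keep only a maximal independent subset of its rows, chosen by a fixed rule. This does not change $N$. The resulting matrix and its transpose both have the following properties.

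- Every site has at most $C_0n$ rows and at most $C_0n$ columns, where $C_0=(2\rho+1)^3$. A good site has at least $n/2$ of each.
- Entries between sites at distance more than $\rho$ vanish.
- Given the bad sites and the numbers of rows, the entries between neighbouring good sites are uniform bits, independent of each other and of all other entries.

Let $N^*(A)$ be the analogue of $N(A)$ for left null vectors. Let $h_0(x)$ be the number of columns at $x$ minus the number of rows at $x$. Then
$$\mathbb Eh_0(x)/n=1-t/n+o(1),\qquad \operatorname{Var}(h_0(x)/n)=o(1).\tag{1}$$

**Contours.** Two sites are *close* if their distance is at most $2\rho$. Connectedness refers to this relation, and supports of vectors are sets of sites.

The restriction of a null vector to a component of its support is a null vector. Since $\mathbb F$ is infinite, the union of the supports of all null vectors in a finite set $B$ is the support of a single one. Its components are the *clusters* of $B$. The null space of $B$ is the direct sum of the null spaces of its clusters.

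A *contour* is a finite nonempty connected set $A$ with connected complement. Its boundary $\partial A$ consists of the sites, inside or outside $A$, that are close to a site on the other side. Put $A^\circ=A\setminus\partial A$. Its complement is connected.

The set $\partial A$ is connected. Indeed, the edges leaving $A$ in the closeness graph form a minimal cutset, and triangles generate the cycle space of that graph. By [15, Lemma 1], every partition of the cutset into two nonempty parts has a triangle meeting both. It follows that at most $e^{Cg}$ contours have a boundary of size $g$ through a given site. Also,
$$\operatorname{diam}A\le2\rho|\partial A|,\qquad |A|\le(\operatorname{diam}A+1)|\partial A|.\tag{2}$$

A contour $A$ is *occupied* if some null vector supported in $A$ is nonzero at every site of $A\cap\partial A$. Define *left occupied* in the same way.

The *hull* of a finite connected set is obtained by adding the finite components of its complement. It is a contour of the same diameter. If a null vector has connected support, the hull of that support is occupied. The hulls of the clusters of $B$ are pairwise nested or disjoint. They lie in $B$ if $B$ has connected complement.

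**Lemma A.1 (Surface cost).** There are $\tau=\tau(\rho)>0$ and $\omega_n\to\infty$ such that every contour $A$ satisfies both of the following implications with probability at least $1-e^{-\omega_n|\partial A|}$:
$$A\text{ occupied}\ \Rightarrow\ N(A)\le N^*(A^\circ)+h_0(A)-\tau n|\partial A|,$$
$$A\text{ left occupied}\ \Rightarrow\ N^*(A)\le N(A^\circ)-h_0(A)-\tau n|\partial A|.$$
We then call $A$ *regular*.

*Proof.* By symmetry it suffices to treat the first implication. Put $g=|\partial A|$. Let $M_A$ be the submatrix with columns in $A$ and rows in $A\cup\partial A$. Its kernel has dimension $N(A)$, so its left kernel $V$ satisfies
$$\dim V=N(A)-h_0(A)+\#\{\text{rows in }\partial A\setminus A\}.\tag{3}$$

Call $y\in\partial A$ *usable* if it is good and has a good neighbour $x(y)\in A\cap\partial A$. Every good site of $A\cap\partial A$ is usable. Rows at usable sites are also called usable. Let $k$ be the dimension of the projection of $V$ to the usable rows.

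An element of $V$ that vanishes on $\partial A$ is a left null vector of $M$ supported in $A^\circ$. Thus $\dim V$ is at most $N^*(A^\circ)+k$ plus the number of unusable rows in $\partial A$. With (3), this gives
$$N(A)-N^*(A^\circ)-h_0(A)\le k-\#\{\text{usable rows outside }A\}+\#\{\text{rows at bad sites of }A\cap\partial A\}.\tag{4}$$

Every site of $\partial A$ is within distance $2\rho$ of an outside site with a neighbour in $A$. So there are at least $cg$ such outside sites. One bad site makes at most seven of them unusable. Hence there are $\gamma,\tau>0$ such that the right side of (4) is at most $k-2\tau ng$ whenever $\partial A$ has fewer than $\gamma g$ bad sites. This condition fails with probability at most $2^g\beta^{\gamma g}$.

It remains to bound the probability that $A$ is occupied and $k\ge k_0:=\lceil\tau ng\rceil$. Condition on the bad sites and the numbers of rows. Fix one column $j(x)$ at each site $x\in A\cap\partial A$; there are at most $(C_0n)^g$ choices. For a usable row $i$ at $y$, put $x(i)=x(y)$, and let $\xi_i$ be its entry in column $j(x(i))$. Condition on all other entries. Let $T$ be the set of bit vectors $\xi$ for which $k\ge k_0$ and $M_A(\xi)$ has a null vector that is nonzero in every column $j(x)$.

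Suppose $\xi^0\in T$. Choose a set $S$ of $k_0$ usable rows and left null vectors $w^i$ of $M_A(\xi^0)$, for $i\in S$, whose restrictions to $S$ form the standard basis. Take any $\xi\in T$, with null vector $v$, and put $z_x=v_{j(x)}\ne0$. For $i\in S$,
$$0=w^i\big(M_A(\xi)-M_A(\xi^0)\big)v=(\xi_i-\xi_i^0)z_{x(i)}+\sum_{i'\notin S}w^i_{i'}(\xi_{i'}-\xi^0_{i'})z_{x(i')},$$
where the sum is over usable rows.

Once $\xi$ is fixed outside $S$, these sums are $k_0$ fixed linear forms in at most $g$ variables $z_x$. Moreover, $\xi_i=\xi_i^0$ exactly when the $i$-th form vanishes at $z$. The set of forms vanishing at a point is determined by a maximal independent subset of it, which has at most $g$ elements. So at most $\sum_{i\le g}\binom{k_0}{i}\le(Cn)^g$ values of $\xi|_S$ are possible.

Therefore $\mathbb P(\xi\in T)\le(Cn)^g2^{-k_0}$. The total failure probability is at most $(2\beta^\gamma)^g+(Cn^22^{-\tau n})^g$. ∎

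**Removing small dependencies.** Let $\ell$ be a large integer, chosen in terms of $\rho$ and $\eta$. The width $n$ is chosen after $\ell$. Put
$$\ell_0=0,\qquad\ell_1=\ell,\qquad\ell_{j+1}=\ell_j^{1000}\quad(j\ge1),\qquad\varepsilon_j=\ell_{j+3}^{-4}.$$

Order the columns lexicographically by site and then by index, and order the rows likewise. A column is *$j$-redundant* if it is the last nonzero coordinate of a null vector whose support has diameter less than $\ell_j$. By passing to a component, we may take this support to be connected. Let $D_j(x)$ count the $j$-redundant columns at $x$, and define $D_j^*(x)$ similarly for rows. Set
$$h_j=h_0-D_j+D_j^*,\qquad U_j(A)=N(A)-D_j(A),\qquad U_j^*(A)=N^*(A)-D_j^*(A).$$

Let $Z_j(x)$ be the indicator that the cube of radius $\ell_{j+1}$ about $x$ contains a nonzero null or left null vector with connected support of diameter at least $\ell_j$. Then
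$$|h_{j+1}(x)-h_j(x)|\le C_0nZ_j(x).\tag{5}$$

A random field is *$R$-dependent* if its restrictions to sets at distance more than $R$ are independent. The fields $Z_j$ and $h_{j+1}-h_j$ are stationary and $3\ell_{j+1}$-dependent.

**Lemma A.2 (Nested contours).** Let $A_0$ be an occupied contour of diameter at least $\ell_j$. Suppose that all contours contained in $A_0$ of diameter at least $\ell_j$ are regular. Then there are a family $\mathcal F\ni A_0$ of such contours and signs $\sigma_A$, with $\sum_{A\in\mathcal F}\sigma_A1_A$ taking values in $\{0,1\}$, such that
$$-Cn\sum_{i<j}\ell_{i+1}^3Z_i(\partial A_0)\ \le\ U_j(A_0)\ \le\ \sum_{A\in\mathcal F}\big(\sigma_Ah_j(A)-\tau n|\partial A|\big).\tag{6}$$
For a left occupied contour, the same holds with $U_j^*$ and $-h_j$.

*Proof.* Exactly $N(B)$ columns are last coordinates of null vectors supported in a finite set $B$.

For the lower bound, take a $j$-redundant column in $A_0$ that is not of this kind for $B=A_0$. The connected support that makes it redundant leaves $A_0$, so it contains some $z\in\partial A_0$. Its diameter lies in $[\ell_i,\ell_{i+1})$ for some $i<j$. Then $Z_i(z)=1$, and the column is within distance $\ell_{i+1}$ of $z$. Counting these columns gives the lower bound.

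For the upper bound, let $B$ be finite with connected complement. Let $A_1,A_2,\dots$ be the maximal hulls of its clusters of diameter at least $\ell_j$. They are disjoint occupied contours in $B$. Every cluster either lies in one of them or is disjoint from all of them. In the second case the cluster $S$ has diameter less than $\ell_j$, so $N(S)\le D_j(S)$. Hence
$$U_j(B)\le\sum_iU_j(A_i).\tag{7}$$
For a regular occupied contour $A$, Lemma A.1 and $D_j^*(A^\circ)\le D_j^*(A)$ give
$$U_j(A)\le h_j(A)-\tau n|\partial A|+U_j^*(A^\circ).\tag{8}$$

Apply (8) to $A_0$ and the transpose of (7) to $A_0^\circ$. Then apply the transpose of (8) to the resulting contours, and continue. The sets shrink strictly, so the process ends. The signs alternate with depth, and the contours directly inside a given one are disjoint. This gives the condition on the signs. ∎

**Two probabilistic estimates.**

**Lemma A.3.** Let $R\ge1$ and $0<\theta\le1$. Let $Z$ be an $R$-dependent $\{0,1\}$-valued field with $\mathbb EZ_x\le c\theta^3R^{-9}$, for a sufficiently small $c$. The probability that some connected set $S$ of size $g$ through a given site has $Z(S)\ge\theta g$ is at most $\exp(-\theta g/(3R)^3)$.

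*Proof.* Such a set contains $k=\lceil\theta g/(3R)^3\rceil$ sites with $Z=1$ at mutual distances more than $R$. List them along a walk around a spanning tree of $S$, starting at the given site. The successive displacements have total $\ell_1$-length at most $12\rho g$. So there are at most
$$2^{3k}\binom{12\rho g+3k}{3k}\le(Cg/k)^{3k}$$
lists. The union bound gives $(CR^9\theta^{-3}\sup_x\mathbb EZ_x)^k\le e^{-k}$. ∎

The next lemma is the step that fails in the plane.

**Lemma A.4.** Let $R$ be a sufficiently large integer. Let $Y$ be a centered $R$-dependent field with $|Y_x|\le1$ and $\mathbb EY_x^2\le R^{-400}$. Let $g\ge R^{400}$. With probability at least $1-\exp(-g^{1/100})$, every contour whose boundary has size $g$ and contains a given site satisfies $|Y(A)|\le g/R$.

*Proof.* For a dyadic cube $Q$ of side $u\in\{1,2,4,\dots\}$, let $\hat Q$ be its parent. Let $Z_u(z)$ indicate that one of the eight cubes $Q$ of side $u$ with $z\in\hat Q$ has $|Y(Q)|>u^{7/4}R^{-2}$. This field is $5uR$-dependent.

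The sites split into $(R+1)^3$ classes of independent variables. Hoeffding's inequality in the form of [16] gives $\mathbb P(|Y(Q)|>b)\le2\exp(-b^2/(2(R+1)^3|Q|))$. Together with Chebyshev's inequality, this yields
$$\mathbb EZ_u(z)\le\min\big\{CR^{-393},\ 16\exp(-u^{1/2}/(16R^7))\big\}.$$
Use the first bound for $u\le R^{20}$ and the second for $u>R^{20}$. In both cases Lemma A.3 applies with $\theta=(uR)^{-2}$.

For each $u\le g^{1/10}$, we therefore have $Z_u(\partial A)\le g/(uR)^2$ for all contours in question, except with probability $\exp(-g^{1/3})$. For $u>g^{1/10}$, take a union bound over the $Cg^3$ sites that can lie on $\partial A$. All these $Z_u$ vanish there, except with probability
$$Cg^3\sum_{u>g^{1/10}}\exp(-u^{3/20}/16).$$
The exceptional probabilities sum to at most $\exp(-g^{1/100})$.

Outside these events, put $\alpha_Q=|A\cap Q|/|Q|$. Telescoping over scales gives
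$$Y(A)=\sum_Q(\alpha_Q-\alpha_{\hat Q})Y(Q).$$
The remainder tends to zero because every large cube meeting $A$ also meets $\partial A$, and so has $|Y(Q)|\le u^{7/4}$. The discrete $L^1$ Poincaré inequality in $\hat Q$ gives $|\alpha_Q-\alpha_{\hat Q}|\le Cu^{-2}|\partial A\cap\hat Q|$. Therefore
$$|Y(A)|\le C\sum_uu^{-2}\big(gu^{7/4}R^{-2}+u^3Z_u(\partial A)\big)\le CgR^{-2}\le g/R.\qquad∎$$

**Choice of $t_*$.** Put $a_j(t)=\mathbb Eh_j(0)/n$. This is continuous in $t$, because $h_j(0)$ is a bounded function of finitely many sites. Let $b_j(t)$ be the point of $[-C_0\varepsilon_j,C_0\varepsilon_j]$ nearest to $a_{j+1}(t)-a_j(t)$.

By (1), the continuous function $a_0+\sum_jb_j$ is positive at $3n/4$ and negative at $5n/4$. Let $t_*$ be a zero, and fix $t=t_*$ from now on. Put $q_j=\mathbb EZ_j(0)$. By (5), $b_i=a_{i+1}-a_i$ whenever $q_i\le\varepsilon_i$. Consequently,
$$q_i\le\varepsilon_i\text{ for all }i<j\quad\Longrightarrow\quad|a_j|=\Big|\sum_{i\ge j}b_i\Big|\le2C_0\varepsilon_j.\tag{9}$$

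**Claim.** $q_j\le\varepsilon_j$ for all $j$.

*The cases $j\le2$.* By (9), $|a_0|\le2C_0\ell_3^{-4}$. Consider the cube of radius $\ell_3$ about the origin. By (1) and Lemma A.1, with probability $1-o(1)$ all its sites have $|h_0|\le n\ell_3^{-2}$ and all its contours are regular. By (2), these contours then satisfy $|h_0(A)|<\tau n|\partial A|$.

A nonzero null vector in this cube would give an occupied contour $A_0$ with $U_0(A_0)=N(A_0)\ge1$. This contradicts (6). The same argument excludes left null vectors. So $q_0,q_1,q_2=o(1)$, and the claim holds for them when $n$ is large.

*The induction step.* Let $j\ge2$ and assume the claim up to $j$. Let $\Lambda$ and $\Lambda'$ be the cubes of radii $\ell_{j+2}$ and $2\ell_{j+2}$ about the origin. Call a contour in $\Lambda$ *large* if its diameter is at least $\ell_j$. By (2), a large contour has $|\partial A|\ge\ell_j/(2\rho)\ge(3\ell_{j-1})^{400}$. Consider four events.

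1. Every large contour is regular.
2. Every large contour has $|h_{j-1}(A)|\le Cn|\partial A|/\ell$.
3. Every large contour has $Z_i(\partial A)\le\ell_{i+1}^{-4}|\partial A|$ for all $i\le j-2$.
4. $Z_{j-1}(\Lambda')\le\ell_j^5$.

Lemma A.1 controls event 1, and Lemma A.3 controls event 3.

For event 2, write $h_{j-1}=h_0+\sum_{i\le j-2}(h_{i+1}-h_i)$. Center each term and divide it by $2C_0n$. Apply Lemma A.4 with $R=\ell$ to the first term and with $R=3\ell_{i+1}$ to the others. The variance conditions follow from (1), (5) and the induction hypothesis. By (9) and (2), the mean contributes at most $Cn\varepsilon_{j-1}\ell_{j+2}|\partial A|\le n|\partial A|/\ell$.

If event 4 fails, then $Z_{j-1}=1$ at $\ell_j$ sites of $\Lambda'$ with mutual distances more than $3\ell_j$. This has probability at most $(|\Lambda'|\varepsilon_{j-1})^{\ell_j}\le e^{-\ell_j}$.

So all four events hold except with probability
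$$Cj\,\ell_{j+2}^3\sum_{g\ge\ell_j/(2\rho)}\exp(-g^{1/100})+e^{-\ell_j}\le\varepsilon_{j+1},$$
where the inequality holds for every $j\ge2$ once $\ell$ is large.

Suppose that the four events hold and $Z_{j+1}(0)=1$. Taking a hull gives an occupied or left occupied contour $A_0\subset\Lambda$ of diameter at least $\ell_{j+1}$. Apply (6) at level $j$. By the condition on the signs and (5), replacing $h_j$ by $h_{j-1}$ changes its right side by at most $C_0n\ell_j^5$. Hence
$$-Cn\Big(\frac{|\partial A_0|}{\ell}+\ell_j^8\Big)\le C_0n\ell_j^5-\Big(\tau-\frac C\ell\Big)n\sum_{A\in\mathcal F}|\partial A|.$$
This forces $|\partial A_0|\le C\ell_j^8$, which contradicts (2). Thus $q_{j+1}\le\varepsilon_{j+1}$, and the claim follows.

**The two slopes.** Let $p$ be the probability that a given site $x$ lies in the support of a finitely supported null or left null vector. The component through $x$ of such a support has diameter in some interval $[\ell_j,\ell_{j+1})$, and then $Z_j(x)=1$. So $p\le\sum_jq_j\le2\varepsilon_0$.

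A new row at $y$ can shrink a finite null space only if a neighbour of $y$ lies in such a support. Hence the derivative of $\mathbb EN([0,L)^3)$ at $t_*$ is at least $-7pL^3$. Using convexity and letting $L\to\infty$, we get
$$f(t)\ge f(t_*)-7p\,(t-t_*)\qquad(t>t_*).$$

For the other slope, let $r_L(t)$ be the expected rank of the rows in $[0,L)^3$. It is concave in $t$. The rank of these rows and the rank of the columns in the same cube differ by $O(nL^2)$, so $r_L/L^3\to n-f$.

By the Mecke formula, $t\,r_L'(t)$ is the expected number of random rows in the cube that lie outside the span of its other rows. At $t_*$, this includes every row at a good site that lies in no finite left null support. By Cauchy–Schwarz, the remaining random rows have expected number at most $2t_*\sqrt{p+\beta}$ per site. Thus $r_L'(t_*)\ge(1-2\sqrt{p+\beta})L^3$. Concavity gives
$$f(t)\ge f(t_*)+(1-2\sqrt{p+\beta})(t_*-t)\qquad(t<t_*).$$

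The slope of $f$ therefore jumps at $t_*$ by at least $1-7p-2\sqrt{p+\beta}$. This is at least $1-\eta$ when $\ell$, and then $n$, are large. ∎

### A.2 Proof of Lemma 4.3

**Curves.** Start with the tiling of $\mathbb R^3$ by unit blocks, and call the union of their edges the *frame*. In the interior of each block $x$, place small circles in disjoint balls, periodically. These *rings* are $\alpha_{x,i}$ for $i\le n$ and $\gamma_{x,w}$ for $w\in\{0,1\}^{7n}$.

For each $(y,w)$, choose two *loops* $\omega_{y,w}$ and $\theta_{y,w}$ in the interior of the union of the seven blocks neighbouring $y$, with linking numbers
$$\operatorname{lk}(\alpha_{x,i},\omega_{y,w})=\operatorname{lk}(\alpha_{x,i},\theta_{y,w})=w_{x,i},\qquad\operatorname{lk}(\gamma_{y,w},\omega_{y,w})=-1 .$$
Here $x$ ranges over the neighbours of $y$, and all other linking numbers between rings and loops are zero. Suitable products of meridians have these properties. Join each loop to the frame by one arc within the same seven blocks.

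Make these choices periodically. By general position in $\mathbb R^3/\mathbb Z^3$, the curves can be taken polygonal, simple, and disjoint except at their prescribed junctions. Now scale by a large even $m$ and translate to the blocks of Section 4.2. Approximate the rings by disjoint cycles of $\mathbb Z^3$. Approximate the frame, loops and arcs in the dual lattice, with the same junctions and linking numbers.

Let $E$ consist of the edges of the rings, and declare one edge of each $\gamma_{y,w}$ timed. Delete one dual edge from each $\theta_{y,w}$, and declare the square it crosses timed. The frame, arcs and remaining parts of the loops form a connected dual graph $T_0$.

Join every dual vertex outside $T_0$ to an adjacent vertex that is nearer to $T_0$ in the graph metric, periodically. This gives a connected spanning graph $T$. Its cycles are generated by the cycles of the frame and the loops $\omega_{y,w}$. Every dual vertex is joined in $T$ to the frame by a path of diameter $O(m)$, with an absolute constant. Let $X$ be the set of squares not crossed by $T$.

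**Chains.** Identify 2-chains with 1-cochains of the dual lattice. Boundaries of finite 3-chains then become gradients of finitely supported functions on dual vertices.

Let $z$ be a finite 1-cycle, and let $c_0$ be any finite 2-chain with $\partial c_0=z$. The sum of $c_0$ along a dual cycle $\pi$ is $\operatorname{lk}(z,\pi)$. So if $z$ bounds on $X$, it has linking number zero in $\mathbb F$ with every cycle of $T$.

Conversely, under this condition $c_0|_T$ is the gradient of a function $u$, unique up to a constant. All vertices sufficiently far from the support of $c_0$ are joined to one another through the frame by paths in $T$ that avoid this support. So $u$ is constant on them, and we take this constant to be zero. Subtracting the gradient of $u$ from $c_0$ gives the unique finite chain $c$ on $X$ with $\partial c=z$.

A cycle on $E$ has the form $z=\sum a_{x,i}\alpha_{x,i}+\sum b_{y,w}\gamma_{y,w}$. The rings are unlinked with the frame. So $z$ bounds on $X$ exactly when $b_{y,w}=\langle w,a\rangle_y$ for all $(y,w)$. This proves (a), as well as (b) and (c) for edges.

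The coefficient in $c$ of a square $\sigma\in X$ is $\pm\operatorname{lk}(z,\pi)$, where $\pi$ consists of the dual edge of $\sigma$ and any path in $T$ between its ends. This path can be chosen with diameter $O(m)$. A ring is unlinked with every cycle that avoids its block, which proves (b). For a timed square, take $\pi=\theta_{y,w}$. This proves (c). ∎

### A.3 Proof of Lemma 4.4

**The intensity.** Put $\delta=10^{-2}$ and $\epsilon=10^{-10}$. For each face $\sigma\in E\cup X$ with centre $o_\sigma$, and each corner $v$ of $\sigma$, take an open ball of radius $\epsilon$ centred on the segment $[v,o_\sigma]$. Its centre is at distance $\delta$ from $v$ if $\sigma$ is timed, and at distance $\delta+2\epsilon$ otherwise. These are the *balls of $\sigma$*.

For the Rips filtration, use only two opposite corners of each square, and add a ball of radius $\epsilon$ centred at every lattice vertex.

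Give every ball the same smooth radial bump, positive in its interior, with total mass $\kappa$ so large that $19m^3e^{-\kappa}\le1/n$. We say that a sample point *sits at* its nearest lattice vertex. Put $r_0=\frac12-\delta$ and $s_0=\frac{\sqrt2}2-\delta$. From now on, $|r-r_0|\le\epsilon$ and $|s-s_0|\le\epsilon$.

**The simplices.** The directions from a vertex to the centres of distinct faces make angles of at least $45^\circ$. So a point sitting at a corner of a lattice face $\sigma$ is displaced towards $o_\sigma$ by at most $0.71\delta$, unless it lies in a ball of $\sigma$. In that case the displacement is at most $\delta+3\epsilon$. This has three consequences.

- An edge of $K_r$ joins two points sitting at the same vertex, or two points in the balls of one edge of $E$.
- The points sitting at one vertex, or at two adjacent vertices, span a simplex of $K_s$. Let $G$ be the union of these simplices. Then $K_r\subset G\subset K_s$.
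- Every simplex of $K_s$ outside $G$ contains a *diagonal pair*, meaning two points in opposite balls of a square $\sigma\in X$.

Consider a simplex containing a diagonal pair of $\sigma$. In the Rips case, each of its other points either lies in a ball of $\sigma$ or sits at a vertex adjacent to both ends of the diagonal. So all its points sit at corners of $\sigma$.

In the Čech case, the two points are at distance at least $2(s_0-3\epsilon)$. The centre of a ball of radius $s$ containing them is therefore within $3\sqrt\epsilon$ of their midpoint. Hence the simplex lies within $s_0+4\sqrt\epsilon$ of $o_\sigma$. Sample points outside the balls of $\sigma$ are at distance at least $s_0+0.29\delta$ from $o_\sigma$. So the simplex uses only points in the balls of $\sigma$.

**Reduction to the lattice.** Send each point to the vertex at which it sits. This is a homotopy equivalence from $G$ to the lattice graph induced on the occupied vertices, because the preimage of each simplex is a simplex.

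Call an edge of $E$ *present* at $r$ if its two balls are joined in $K_r$. The image of $H_1(K_r)$ in $H_1(G)$ is the cycle space $\mathcal Z(r)$ of the present edges.

The relative chain complex of $(K_s,G)$ is a direct sum over the squares $\sigma\in X$. Under the connecting map to $H_1(G)$, the summand of $\sigma$ has image $0$ or $\mathbb F\,\partial\sigma$. Call $\sigma$ *present* at $s$ in the second case. The kernel $\mathcal B(s)$ of $H_1(G)\to H_1(K_s)$ is spanned by the boundaries of the present squares. In a finite window we thus have
$$\beta^{r,s}=\dim\mathcal Z(r)-\dim\big(\mathcal Z(r)\cap\mathcal B(s)\big).\tag{10}$$

**The law of the present faces.** Call a face *damaged* at a corner if its ball there is empty or no point sits there. A damaged face is absent.

For an undamaged face, presence depends only on the points in its own balls. An edge or a Rips square is present exactly when its two balls contain a sufficiently close pair. A Čech square is absent if it has no diagonal pair. It is present if four points, one from each of its balls, span a simplex.

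It follows that undamaged untimed faces are present at all scales under consideration. An undamaged timed face appears at a random time within its range of scales. Given which balls are empty, these times are independent. By congruence they have one distribution function $F_1$ for edges and one, $F_2$, for squares. Give damaged timed faces independent auxiliary times with the same laws. Then all times are independent of the set of empty balls.

Each time is the filtration value of a simplex with at least two vertices, so its law has no atoms. Its support is an interval, for the following reason. The time is 1-Lipschitz in the Hausdorff distance between configurations, as one sees by mapping each point to a nearest point in the same ball. The space of finite configurations meeting each ball is connected, and each of its nonempty open sets has positive probability.

Let $I$ and $J$ be the interiors of the two supports, and put $t_i=-2^{7n}\log F_i$. These are decreasing homeomorphisms onto $(0,\infty)$.

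**The linear system.** For the process on all of $\mathbb R^3$, impose $\psi_\sigma(a)=0$ for every absent face $\sigma$. Let the extra rows at $y$ be the forms of the faces damaged at a corner in block $y$. They satisfy Definition 4.1, by Lemma 4.3(b) and the choice of $\kappa$.

The remaining equations are $\langle w,a\rangle_y=0$, imposed unless the times of both designated faces have passed. These are imposed independently, each with probability
$$1-F_1(r)F_2(s)=1-\exp(-t/2^{7n}),\qquad t=t_1(r)+t_2(s).$$
Up to repeated rows, this is exactly the law of the random rows with parameter $t$.

Now restrict the process to the blocks indexed by $[0,L)^3$. A face is present for the restricted process exactly when it is present for the full process and lies in the window. By Lemma 4.3(a) and (b),
$$N\big([\rho,L-\rho)^3\big)\le\dim\big(\mathcal Z(r)\cap\mathcal B(s)\big)\le N\big([0,L)^3\big).$$
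So the expectation of the middle term, divided by $L^3$, tends to $f(t_1(r)+t_2(s))$.

The number of features in $(r,r']\times(s,s']$ is $\beta^{r',s}-\beta^{r,s}-\beta^{r',s'}+\beta^{r,s'}$. Substituting (10), the terms $\dim\mathcal Z$ cancel and the lemma follows. ∎

### A.4 Proof of Theorem 4.5

First let $d=3$. Take $\rho$ from Lemma 4.3, then $n$ from Theorem 4.2, and then the intensity from Lemma 4.4.

In the coordinates $u=t_1(r)$ and $v=t_2(s)$, the limiting masses of rectangles in Lemma 4.4 are those of the measure
$$\nu(du,dv)=du\;f''(u+dv).$$
Here the second derivative $f''$ is a positive measure of total mass at most one. The marginals of $\nu$ have no atoms, so convergence on rectangles gives weak convergence on each closed rectangle in $I\times J$.

Let $\mathcal R$ be given by $u,v\in[t_*/3,2t_*/3]$, and let $\Gamma\subset\mathcal R$ be given by $u+v=t_*$. Then $\Gamma$ is the graph of the continuous strictly decreasing function $r\mapsto t_2^{-1}(t_*-t_1(r))$. We have $\nu(\mathcal R)\le t_*/3$. By Theorem 4.2,
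$$\nu(\Gamma)=f''(\{t_*\})\,t_*/3\ge(1-\eta)\,t_*/3 .$$
Translating and scaling by $1/m$ makes the intensity $\mathbb Z^3$-periodic.

For $d>3$, use $d$-dimensional balls and put a copy of the construction in each layer $\mathbb R^3\times\{z\}$, $z\in(2\mathbb Z)^{d-3}$. The proof of Lemma 4.4 is unchanged, and distinct layers are not joined at the scales considered. A window contains $(mL/2)^{d-3}$ layers, whose diagrams add on $I\times J$.

Finally, adding one point changes the presence of at most 18 faces, and hence changes (10) by a bounded amount. The Poisson sample and the fixed-size sample can be coupled to differ in $O(L^{d/2})$ points on average. So they have the same limit. ∎

### A.5 Proof of Theorem 4.6

Constants may now depend on $\lambda$ and $d$.

**Tails.** An edge whose diametral ball contains another sample point almost surely enters together with a triangle having two shorter sides. Such an edge creates no feature. Every other edge creates at most one.

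The diametral ball of a pair in the window with half-length $b$ contains at least $cb^d-C$ unit cells of the window. By the Mecke formula, in every dimension,
$$\mu_L(\{r>B\})\le CL^d\int_B^\infty b^{d-1}e^{-cb^d}\,db .\tag{11}$$

Let $d=2$ and $D>B$, and cut the window into squares of side $D$. Every cycle within one square bounds in $K_D$. So $\beta^{B,D}$ is at most the number of edges of $K_B$ joining different squares, whose mean is at most $C_BL^2/D$. Together with (11), this gives
$$\lim_{D\to\infty}\ \sup_LL^{-2}\mu_L(\{s>D\})=0.\tag{12}$$

**Holes.** In the Čech case, let $U_r$ be the union of the closed discs of radius $r$ about the sample. In the Rips case, let $U_r$ be the union of the convex hulls of the simplices of $K_r$. For a finite sample, $H_1(K_r)\cong H_1(U_r)$, compatibly with inclusions. For Čech this is the nerve theorem. For Rips it follows from the theorem of [17] that the projection of a planar Rips complex onto this union induces an isomorphism of fundamental groups on each component.

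By Alexander duality, the number of features born by $r$ that die in $(r,s]$ equals the number of components of $\mathbb R^2\setminus U_r$ contained in $U_s$. Whether $x\in U_r$ depends only on the sample within distance $2r$ of $x$.

Fix $D\ge1$. For a pair $e$ of half-length $b\le D$, let $Q_k$ be the closed square of half-side $10Dk$ about its midpoint. We also write $e$ for the segment. Call $e$ *$k$-settled* if every component of $Q_k\setminus U_b$ whose closure meets $e$ either avoids $\partial Q_k$ or contains a point outside $U_D$.

Almost surely, $e$ can create a feature only if it enters without a triangle, which is a local condition. In that case no feature dies at $b$, and the components of the complement change at time $b$ only by being cut along $e$. So $e$ creates a feature that dies by time $s$ exactly when this cut increases the number of components contained in $U_s$.

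If $e$ is $k$-settled and $s\le D$, every affected component contained in $U_s$ lies inside $Q_k$. Hence the sample within distance $2D$ of $Q_k$ determines whether $e$ is $k$-settled and, if so, its contribution to the diagram on $\{s\le D\}$.

**Every pair is eventually settled.** Add a fixed pair $e$ to the Poisson process on $\mathbb R^2$, and fix $z\in Q_1$. Let $\mathcal E_k$ be the event that $z\notin U_b$ and the component of $z$ in $Q_k\setminus U_b$ meets $\partial Q_k$ and is contained in $U_D$. These events decrease with $k$.

Cover $\partial Q_{k+1}$ by $Ck$ discs of radius $D$ centred on it, and let $B_i$ be the concentric discs of radius $4D$. On $\mathcal E_{k+1}$, the component of $z$ reaches a point $y$ in one of the small discs. Delete the sample points in the corresponding $B_i$. This keeps $y$ connected to $z$, puts $y$ outside $U_D$, and leaves $U_b$ and $U_D$ unchanged on $Q_k$. The new configuration therefore lies in $\mathcal E_k\setminus\mathcal E_{k+1}$.

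Deleting the points in $B_i$ gives the law of the process conditioned on $B_i$ being empty, an event of probability at least $c_D>0$. Hence
$$\mathbb P(\mathcal E_{k+1})\le C_Dk\,\big(\mathbb P(\mathcal E_k)-\mathbb P(\mathcal E_{k+1})\big).$$
Since $\sum1/k$ diverges, $\mathbb P(\mathcal E_k)\to0$. The set $Q_1\setminus U_b$ has finitely many components, each containing a rational point. So $e$ is almost surely $k$-settled for all large $k$.

**Convergence.** By the Mecke formula and dominated convergence, the expected number $\zeta_{D,k}$ of pairs with $b\le D$ and midpoint in a unit cell that are not $k$-settled tends to zero as $k\to\infty$.

By locality and periodicity, the settled pairs in every unit cell far enough from the boundary of the window contribute the same expected measure $\nu_{D,k}$ on $\{s\le D\}$. Therefore
$$\limsup_{L\to\infty}\|L^{-2}\mu_L-\nu_{D,k}\|_{TV}\le\zeta_{D,k}+\sup_LL^{-2}\mu_L(\{s>D\}).$$
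By (12), the sequence $L^{-2}\mu_L$ is Cauchy in total variation. Its terms have densities, so its limit has one.

The limit is nonzero. Near a density point of $\{\lambda>0\}$, there is a positive probability of finding four points close to the corners of a tiny square, with no other point nearby. This produces a feature, and the probability is the same in every interior unit cell. ∎

### A.6 Proof of Corollary 4.7

(a) By Theorem 4.6, the densities $p_L$ of $\bar\mu_L$ converge in $L^1$, so they form a precompact set. Hence
$$e_L(\alpha,C)\le\|p_L*G_\alpha-p_L\|_1\to0$$
as $\alpha\to0$, uniformly in $L$ and $C$.

(b) By Theorem 4.5 and (11) with $B=0$, there is $c>0$ such that every neighbourhood $W$ of $\Gamma$ has $\liminf_L\bar\mu_L(W)\ge2c$.

The curve $\Gamma$ is compact and has area zero. Given $\alpha$, let $C$ be a fine finite square grid around $\Gamma$. Let $W$ be the union of the closed Voronoi cells that meet $\Gamma$. This is a neighbourhood of $\Gamma$, and its area is at most $2\pi\alpha^2c$ when the grid is fine enough.

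The density of $\bar\mu_L*G_\alpha$ is at most $1/(2\pi\alpha^2)$, so this measure gives $W$ mass at most $c$. Thus $\liminf_Le_L(\alpha,C)\ge c$. ∎

## B Limitation

The intensity in Theorem 4.5 is specially constructed. It has a very large period and vanishes outside a union of small balls, so the theorem makes no prediction about a particular dataset. The codebook in Corollary 4.7(b) depends on the noise level.

Our samples grow by enlarging the window at fixed intensity. Drawing more and more points from one fixed density leads instead to homogeneous Poisson limits [5]. We do not decide whether the limiting EPD of the homogeneous Poisson process has a density when $d\ge3$. Theorem 4.5 shows that a positive answer would have to use more than independence, periodicity and smoothness of the intensity.
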